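\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{{\mathrm{\scriptscriptstyle H}}}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Exact Minimax Optimality\\ in Phase Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In phase synchronization, a vector $z^*$ of $n$ unit complex numbers is to be
recovered from the entries of $z^*z^{*\HH}+\sigma W$, where $W$ is Gaussian
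noise and each entry is revealed with probability $p$. Gao and Zhang proved the
minimax lower bound $(1-o(1))\frac{\sigma^2}{2p}$ for the squared $\ell_2$ loss,
and showed that the maximum likelihood estimator and the generalized power
method match it. We give a short proof of their theorem from textbook facts.
The upper bound comes from dominating the error of the normalization
$x\mapsto x/|x|$ by a Lipschitz function. The lower bound comes from one
integration by parts under the uniform prior. The argument also improves the
remainder and the failure probability in the upper bound, and gives an explicit
lower bound for all $n$, $p$ and $\sigma$.
\end{abstract}

\section{Introduction}

Phase synchronization \cite{Singer} asks for $n$ points on the circle
$\C_1=\{x\in\C:|x|=1\}$ when only noisy versions of their ratios are available.
Let $z^*\in\C_1^n$ be the unknown vector. For $1\le j<k\le n$, let
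\begin{equation}\label{eq:model}
Y_{jk}=z_j^*\bar z_k^*+\sigma W_{jk},\qquad
W_{jk}\sim\mathcal{CN}(0,1),\qquad A_{jk}\sim\mathrm{Bernoulli}(p),
\end{equation}
with all the $W_{jk}$ and $A_{jk}$ independent. Complete $Y$, $W$ and $A$ to
Hermitian matrices with zero diagonal. The data are the graph $A$ and the
matrix $X=A\circ Y$. Their law does not change when $z^*$ is multiplied by an
element of $\C_1$, so error is measured by
\[
\ell(z,z^*)=\min_{a\in\C_1}\|az-z^*\|^2 .
\]
We use this loss for all $z\in\C^n$ with $\|z\|^2=n$. For such vectors it
equals $2(n-|z^{\HH}z^*|)$.

Two estimators are central to the subject. A maximum likelihood estimator (MLE)
is any maximizer of $z^{\HH}Xz$ over $\C_1^n$. The generalized power method
(GPM) \cite{Boumal} takes an eigenvector $\wh u$ for the largest eigenvalue of
$X$ and computes\footnote{The ratio $0/0$ may be assigned any value in $\C_1$.}
\begin{equation}\label{eq:gpm}
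z_j^{(0)}=\frac{\wh u_j}{|\wh u_j|},\qquad
z_j^{(t)}=\frac{(Xz^{(t-1)})_j}{|(Xz^{(t-1)})_j|}\quad(t\ge1).
\end{equation}
For $p=1$, errors of order $\sigma^2$ were obtained for the MLE in \cite{BBS}
and for the GPM in \cite{LYS}, and convergence of the GPM to the MLE for
$\sigma^2=O(n/\log n)$ was shown in \cite{ZB}.

The leading constant was found by Gao and Zhang \cite[Theorem 1.1]{GZ}.
Assuming $\sigma^2=o(np)$ and $np/\log n\to\infty$, they proved that the
minimax risk is at least $(1-o(1))\frac{\sigma^2}{2p}$, and that the MLE and
the GPM have loss at most $(1+o(1))\frac{\sigma^2}{2p}$ outside an event of
probability $n^{-1}+\exp(-(np/\sigma^2)^{1/4})$. Their upper bound rests on a
contraction inequality for one step of (\ref{eq:gpm}). To prove it, they expand
the step into four error terms, truncate three of them, and count the
coordinates where a truncation fails. Their lower bound reduces the problem to
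pairs of coordinates and applies a matrix van Trees inequality with a mollified
prior. Subsequent work obtained the upper bound again from a lifted contraction
inequality that also covers semidefinite programming \cite{GZsdp}, extended
both bounds to orthogonal groups \cite{GZorth}, and showed by eigenvector
perturbation that $z^{(0)}$ is itself optimal \cite{Zspec}.

The purpose of this paper is to give a much shorter proof of the theorem of
\cite{GZ}, in the following non-asymptotic form.

\begin{thm}\label{thm:main}
Let $n\ge2$, $0<p\le1$ and $\sigma>0$, and put
$\eta=\sqrt{\frac{\log n+\sigma^2}{np}}$. Then
\begin{equation}\label{eq:lower}
\inf_{\wh z\in\C_1^n}\sup_{z\in\C_1^n}\E_z\ell(\wh z,z)
\ge\frac{(n-1)\sigma^2}{2(np+\sigma^2)}
\ge\Big(1-\frac1n-\frac{\sigma^2}{np}\Big)\frac{\sigma^2}{2p}.
\end{equation}
Furthermore, there are absolute constants $c,C>0$ for which the following is
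true. If $\eta\le c$ and $z^*\in\C_1^n$, then with probability at least
$1-n^{-9}$,
\begin{equation}\label{eq:upper}
\ell(\wh z,z^*)\le(1+C\eta)\frac{\sigma^2}{2p}
\end{equation}
for every MLE $\wh z$ and every GPM iterate $\wh z=z^{(t)}$ with
$t\ge0\vee\log(1/\sigma^2)$.
\end{thm}

The two assumptions of \cite{GZ} amount to $\eta\to0$, so Theorem
\ref{thm:main} contains their theorem, with the same number of iterations. The
remainder in (\ref{eq:upper}) is $O(\eta)$ where theirs is $O(\sqrt\eta)$, and
the failure probability no longer depends on $\sigma$.

For the upper bound we keep the plan of \cite{GZ}: prove a contraction
inequality, iterate it for the GPM, and apply it to the MLE as a fixed point.
What changes is the proof of the inequality. Its one obstacle is that
$x\mapsto x/|x|$ is discontinuous at the origin. The global estimate
$|x/|x|-1|\le2|x-1|$ used in \cite{LYS} gives a quick recursion but loses the
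constant. The finer estimates of \cite{GZ,Ztight} hold away from the origin and
leave exceptional coordinates to be counted. We use instead
\begin{equation}\label{eq:psi}
\left|\frac{1+y}{|1+y|}-1\right|\le\psi(y):=|\im y|+2(|y|\wedge1)^2 .
\end{equation}
The majorant $\psi$ is exact to first order at $y=0$, which preserves the
constant. It is also Lipschitz on the whole plane, so the contraction follows
from the triangle inequality, with no exceptional coordinates and no thresholds
to tune.

For the lower bound we give $z$ the uniform law on $\C_1^n$ and consider
$|\wh z^{\HH}z|^2-n$ as a function of the angles of $z$. It is an eigenfunction
of the Laplacian, and its gradient is controlled by the loss. An integration by
parts then yields (\ref{eq:lower}), without a reduction to pairs, a designed
prior or the inverse of an information matrix. Integration by parts followed by
Cauchy--Schwarz is the mechanism behind van Trees' inequality \cite{GL}, its
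versions for circles, manifolds and groups \cite{NTR,Jupp,Wahl}, and Mermin's
argument for planar spins \cite{Mermin}. The saving here comes from the choice
of test function.

\paragraph{Paper Organization.}
Section \ref{sec:key} states the contraction inequality, and Section
\ref{sec:upper} deduces (\ref{eq:upper}) from it. Section \ref{sec:lower}
derives (\ref{eq:lower}). All lemmas are proved in Section \ref{sec:proofs}.
This includes the sparse random matrix bound for which \cite{GZ} appeal to
\cite{LR,BvH}.

\paragraph{Notation.}
The all-ones vector is $\one$, the conjugate transpose of $B$ is $B^{\HH}$, and
$\circ$ is the entrywise product. The symbols $\|\cdot\|$, $\|\cdot\|_4$ and
$\opnorm{\cdot}$ denote the $\ell_2$, $\ell_4$ and operator norms, and $\wedge$
and $\vee$ denote minimum and maximum. A $\mathcal{CN}(0,s^2)$ variable has
independent $\mathcal N(0,s^2/2)$ real and imaginary parts. The constants $c$
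and $C$, and those implicit in $O(\cdot)$, are absolute and may change between
occurrences. Since $\eta^2\ge(\log n)/n$, a small $\eta$ forces $n$ to be large.

\section{A Key Lemma}\label{sec:key}

Call $w\in\C_1^n$ an \emph{update} of $z\in\C^n$ if
\[
(Xz)_j=|(Xz)_j|\,w_j\qquad\text{for all }j.
\]
Thus $z^{(t)}$ is an update of $z^{(t-1)}$, however $0/0$ is defined.

Throughout the proof of the upper bound we take $z^*=\one$ and write
$\ell(z)=\ell(z,\one)$. To justify this, let $U=\diag(z^*)$, and replace $X$ by
$U^{\HH}XU$ and every vector $z$ by $U^{\HH}z$. Losses, quadratic forms,
eigenvectors and updates are preserved, and $U^{\HH}WU$ has the same law as $W$.
We then have $X=A+\sigma A\circ W$.

Let $d_j=\sum_kA_{jk}$ be the degrees, $d=\min_jd_j$ and
$D=\diag(d_1,\dots,d_n)$. When $d>0$, set
\[
\Delta=X-p\one\one^{\HH},\qquad
\xi=D^{-1}X\one-\one=\sigma D^{-1}(A\circ W)\one .
\]
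The data enter the analysis only through the two numbers
\[
\epsilon=\frac{\opnorm{\Delta}}{d\wedge np},\qquad
r=\|\im\xi\|+2\|\xi\|_4^2 .
\]

\begin{lemma}\label{lem:key}
Suppose $d>0$. If $z\in\C^n$ satisfies $\|z\|^2=n$ and $\ell(z)\le n$, then
every update $w$ of $z$ satisfies
\[
\sqrt{\ell(w)}\le r+10\epsilon\sqrt{\ell(z)} .
\]
\end{lemma}

This lemma is deterministic. It does not require $z\in\C_1^n$, so it can be
applied directly to the eigenvector $\wh u$. The next lemma supplies the sizes
of $\epsilon$ and $r$.

\begin{lemma}\label{lem:event}
If $\eta\le c$, then with probability at least $1-n^{-9}$,
\begin{equation}\label{eq:event}
d>0,\qquad \epsilon\le C\frac{1+\sigma}{\sqrt{np}},\qquad
r\le(1+C\eta)\frac{\sigma}{\sqrt{2p}} .
\end{equation}
\end{lemma}

\section{Optimality of the GPM and the MLE}\label{sec:upper}

We now prove (\ref{eq:upper}) on the event (\ref{eq:event}). Write
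$\kappa=10\epsilon$. Both $\kappa$ and $r/\sqrt n$ are $O(\eta)$, so they are at
most $1/2$ once $c$ is small enough. By Lemma \ref{lem:key}, the condition
$\ell\le n$ then passes from a vector to its updates. One crude bound provides
the starting point for both estimators. It is essentially
\cite[Lemma 4.1]{BBS}.

\begin{lemma}\label{lem:crude}
Suppose $d>0$. If $\|z\|^2=n$ and $z^{\HH}Xz\ge\one^{\HH}X\one$, then
$\sqrt{\ell(z)}\le3\epsilon\sqrt n$.
\end{lemma}

\subsection{Generalized Power Method}

Scale $\wh u$ so that $\|\wh u\|^2=n$. It maximizes $z^{\HH}Xz$ among vectors of
this norm, so Lemma \ref{lem:crude} gives $\sqrt{\ell(\wh u)}\le\kappa\sqrt n$.
Its eigenvalue is nonnegative because $\Tr X=0$, and hence $z^{(0)}$ is an
update of $\wh u$. Applying Lemma \ref{lem:key} along the sequence
$\wh u,z^{(0)},z^{(1)},\dots$ gives
\[
\sqrt{\ell(z^{(t)})}\le\frac{r}{1-\kappa}+\kappa^{t+2}\sqrt n
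\qquad(t\ge0).
\]
The first term is at most $(1+C\eta)\sigma/\sqrt{2p}$. For
$t\ge0\vee\log(1/\sigma^2)$ we have $\kappa^t\le e^{-t/2}\le1\wedge\sigma$, so
the second term is
\[
\kappa\cdot\kappa\sqrt n\cdot\kappa^t
\le C\eta\cdot\frac{1+\sigma}{\sqrt p}\cdot(1\wedge\sigma)
\le2C\eta\frac{\sigma}{\sqrt p}.
\]
Squaring proves (\ref{eq:upper}) for the GPM.

\subsection{Maximum Likelihood Estimator}

Let $\wh z$ be an MLE. Since $X_{jj}=0$, the objective $z^{\HH}Xz$, viewed as a
function of $z_j$ with the other coordinates fixed at those of $\wh z$, is
$2\re(\bar z_j(X\wh z)_j)$ plus a constant. Its maximizer $\wh z_j$ must satisfy
$(X\wh z)_j=|(X\wh z)_j|\wh z_j$, so $\wh z$ is an update of itself. Lemma
\ref{lem:crude} gives $\ell(\wh z)\le n$, and Lemma \ref{lem:key} with
$w=z=\wh z$ gives
\[
\sqrt{\ell(\wh z)}\le\frac{r}{1-\kappa}\le(1+C\eta)\frac{\sigma}{\sqrt{2p}} .
\]
This proves (\ref{eq:upper}) for the MLE.

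\section{Minimax Lower Bound}\label{sec:lower}

Write the true parameter as $z=(e^{i\theta_1},\dots,e^{i\theta_n})$, and let
$\partial_j$ and $\nabla$ denote derivatives in $\theta$. The following lemma
relates the loss to a smooth test function.

\begin{lemma}\label{lem:test}
Fix $\wh z\in\C_1^n$ and let $F(\theta)=|\wh z^{\HH}z|^2$. For every $\theta$,
\[
-\sum_{j=1}^n\partial_j^2F\ge2n\big(n-1-\ell(\wh z,z)\big)
\qquad\text{and}\qquad
\|\nabla F\|^2\le4n^2\ell(\wh z,z).
\]
\end{lemma}

Let $\wh z$ be any estimator, draw $\theta$ uniformly from $[0,2\pi]^n$, and let
$\E$ average over both $\theta$ and the data. The worst-case risk of $\wh z$ is
at least $R=\E\ell(\wh z,z)$.

Given $A$, the observed entries have density
$L_\theta\propto\exp\big(-\sigma^{-2}\sum_{j<k}A_{jk}|Y_{jk}-z_j\bar z_k|^2\big)$,
with a normalizing constant free of $\theta$. The score $S=\nabla\log L_\theta$
has coordinates
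\[
S_j=\frac2{\sigma^2}\sum_kA_{jk}\im(Y_{jk}\bar z_jz_k)
=\frac2\sigma\sum_kA_{jk}\im(W_{jk}\bar z_jz_k),
\]
and therefore $\E\|S\|^2=2n(n-1)p/\sigma^2$.

With the data held fixed, $F$ and $L_\theta$ are smooth and periodic in
$\theta$. Integration by parts over $[0,2\pi]^n$ thus has no boundary terms:
\[
-\int\Big(\sum_j\partial_j^2F\Big)L_\theta\,d\theta
=\int\langle\nabla F,S\rangle L_\theta\,d\theta .
\]
We integrate this identity over the data, which is permitted because the
derivatives of $F$ are uniformly bounded and $S$ is integrable. Lemma
\ref{lem:test} and the Cauchy--Schwarz inequality then give
\[
2n(n-1-R)\le\E\langle\nabla F,S\rangle
\le2n\sqrt R\,\sqrt{\frac{2n(n-1)p}{\sigma^2}} .
\]
Divide by $2n$ and use the inequality between geometric and arithmetic means:
\[
n-1-R\le\sqrt{(n-1)\cdot\frac{2npR}{\sigma^2}}
\le\frac{n-1}2+\frac{np}{\sigma^2}R .
\]
Hence $R\ge\frac{(n-1)\sigma^2}{2(np+\sigma^2)}$, the first inequality in
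(\ref{eq:lower}). The second follows from $1/(1+x)\ge1-x$ with
$x=\sigma^2/(np)$.

\section{Proofs}\label{sec:proofs}

Section \ref{sec:aux} proves (\ref{eq:psi}) and an operator norm bound. Lemmas
\ref{lem:key} and \ref{lem:crude} follow in Section \ref{sec:pf-key}, Lemma
\ref{lem:event} in Section \ref{sec:pf-event}, and Lemma \ref{lem:test} in
Section \ref{sec:pf-test}. We quote only three standard facts, for which see
\cite{BLM,Vershynin}.
\begin{itemize}
\item[(F1)] A binomial variable $Z$ with mean $\nu$ satisfies
$\Prob(Z\le\nu-x)\le e^{-x^2/(2\nu)}$ for $x\ge0$.
\item[(F2)] If $G$ is a standard real Gaussian vector and $\Phi$ is
$s$-Lipschitz, then $\Prob(\Phi(G)>\E\Phi(G)+s\tau)\le e^{-\tau^2/2}$ for
$\tau\ge0$.
\item[(F3)] The unit sphere of $\mathbb R^N$ has a $1/4$-net of at most $9^N$
points.
\end{itemize}

\subsection{Two Auxiliary Lemmas}\label{sec:aux}

\begin{lemma}\label{lem:psi}
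The function $\psi$ in (\ref{eq:psi}) is $5$-Lipschitz on $\C$. If $y\in\C$ and
$w\in\C_1$ satisfy $1+y=|1+y|w$, then $|w-1|\le\psi(y)$.
\end{lemma}

\begin{proof}
The first claim holds because $x\mapsto(x\wedge1)^2$ is $2$-Lipschitz on
$[0,\infty)$. The second is clear when $|y|\ge1$, since then $\psi(y)\ge2$. If
$|y|<1$, then $w=e^{i\phi}$ with $|\phi|<\pi/2$, and
\[
|w-1|\le|\phi|\le|\tan\phi|=\frac{|\im y|}{1+\re y}.
\]
Also $|w-1|\le|w-(1+y)|+|y|\le2|y|$, because $w$ is the point of $\C_1$ nearest
to $1+y$. Hence $|w-1|\le|\im y|+|y|\,|w-1|\le|\im y|+2|y|^2$.
\end{proof}

The two estimates combined here appear separately as \cite[Lemma 5.5]{GZ} and
\cite[Proposition 1]{LYS}. The next lemma is known \cite{LR,BvH}. To keep the
paper self-contained we prove it by the comparison method of Bandeira and van
Handel \cite[Proposition 2.1]{BvH}, which in our setting handles the graph and
the noise together.

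\begin{lemma}\label{lem:norm}
If $z^*=\one$ and $np\ge6\log n$, then
$\opnorm{\Delta}\le C(1+\sigma)\sqrt{np}$ with probability at least $1-n^{-10}$.
\end{lemma}

\begin{proof}
Put $m=2\lceil np\rceil$. Let $B_N$ be an $N\times N$ Hermitian matrix,
independent of $A$, with zero diagonal and with i.i.d.\ entries above the
diagonal distributed as $b=\zeta(1+\sigma W_{12})$, where $\zeta$ is an
independent uniform sign. Let $X'$ be an independent copy of $X$. Multiplying
the entries of $X-X'$ by a symmetric array of signs does not change its law, so
Jensen's and Minkowski's inequalities give
\[
\E\opnorm{X-\E X}^m\le\E\opnorm{X-X'}^m\le2^m\E\opnorm{A\circ B_n}^m
\le2^m\E\Tr[(A\circ B_n)^m].
\]

Expand the trace over closed walks of length $m$, and group together walks that
differ by a relabeling of the vertices. The expected product of entries of $B_n$
along a walk is a product of moments $\E b^\alpha\bar b^\beta$, one for each
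distinct edge. Such a moment is zero if $\alpha+\beta$ is odd, and is
$\sum_l\binom\alpha l\binom\beta l\,l!\,\sigma^{2l}$ otherwise. The expected
product is thus a number $\omega\ge0$ common to the whole group. If $\omega>0$
and the walks have $v$ vertices and $q$ distinct edges, then
$v-1\le q\le m/2$. The group contributes at most
$n^vp^q\omega\le n(m/2)^{v-1}\omega$ to $\E\Tr[(A\circ B_n)^m]$, whereas it
contributes $m(m-1)\cdots(m-v+1)\omega\ge m(m/2)^{v-1}\omega$ to
$\E\Tr[B_m^m]$. Therefore
\[
\E\Tr[(A\circ B_n)^m]\le\frac nm\E\Tr[B_m^m]\le n\E\opnorm{B_m}^m .
\]

For a unit vector $u\in\C^m$, the variable $u^{\HH}B_mu$ is a real linear
combination of independent signs and standard Gaussians, with variance at most
$2+\sigma^2$. Replacing the signs by Gaussians can only increase its $m$th
moment, which is thus at most $K^m$ for $K=\sqrt{(2+\sigma^2)m}$. We have
$\opnorm{B_m}\le2\max_u|u^{\HH}B_mu|$ when $u$ ranges over a $1/4$-net, so (F3)
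gives $\E\opnorm{B_m}^m\le2^m9^{2m}K^m$. Altogether
$\E\opnorm{X-\E X}^m\le n(324K)^m$, and by Markov's inequality
$\opnorm{X-\E X}\le324eK$ except with probability $ne^{-m}\le n^{-10}$. The
lemma follows since $\Delta=X-\E X-pI_n$ and $m\le3np$.
\end{proof}

\subsection{Proofs of Lemma \ref{lem:key} and Lemma \ref{lem:crude}}
\label{sec:pf-key}

In both lemmas we may multiply $z$ (and $w$) by a common phase so that
$\mu=\one^{\HH}z/n$ lies in $[0,1]$. Then
$\ell(z)=\|z-\one\|^2=2n(1-\mu)$ and $\|z+\one\|^2=2n(1+\mu)$.

\begin{proof}[Proof of Lemma \ref{lem:key}]
The assumption $\ell(z)\le n$ means $\mu\ge1/2$. As in \cite{LYS}, we use the
freedom to rescale before normalizing, and write $z/\mu=\one+h$. The vector
$\mu h=z-\mu\one$ is the projection of $z-\one$ onto $\one^\perp$. Hence
$\|h\|\le2\sqrt{\ell(z)}$ and $Xh=\Delta h$, and so
\[
\mu^{-1}D^{-1}Xz=\one+\xi+g,\qquad\text{where }g=D^{-1}\Delta h,\quad
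\|g\|\le2\epsilon\sqrt{\ell(z)} .
\]
Since $1+\xi_j+g_j$ is a positive multiple of $(Xz)_j$, Lemma \ref{lem:psi}
gives
\[
|w_j-1|\le\psi(\xi_j+g_j)\le\psi(\xi_j)+5|g_j|
\le|\im\xi_j|+2|\xi_j|^2+5|g_j| .
\]
Taking $\ell_2$ norms, we get
$\sqrt{\ell(w)}\le\|w-\one\|\le r+5\|g\|\le r+10\epsilon\sqrt{\ell(z)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:crude}]
Substituting $X=p\one\one^{\HH}+\Delta$ in the hypothesis gives
\[
pn^2(1-\mu^2)\le z^{\HH}\Delta z-\one^{\HH}\Delta\one
=\re\big[(z-\one)^{\HH}\Delta(z+\one)\big]
\le\epsilon np\cdot2n\sqrt{1-\mu^2}.
\]
Thus $1-\mu^2\le4\epsilon^2$, and $\ell(z)\le2n(1-\mu^2)\le8\epsilon^2n$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:event}}\label{sec:pf-event}

By (F1) and a union bound, with probability at least $1-n^{-10}$,
\begin{equation}\label{eq:degree}
d\ge(n-1)p-\sqrt{22np\log n}\ge(1-6\eta)np .
\end{equation}
Together with Lemma \ref{lem:norm}, this gives the first two claims in
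(\ref{eq:event}).

To bound $r$, condition on a graph $A$ satisfying (\ref{eq:degree}), and put
$s=\sigma/\sqrt d$. Each $\xi_j$ is $\mathcal{CN}(0,\sigma^2/d_j)$, so
$\E(\im\xi_j)^2\le s^2/2$ and $\E|\xi_j|^4\le2s^4$. By Jensen's inequality,
\[
\E\|\im\xi\|\le s\sqrt{n/2},\qquad \E\|\xi\|_4\le s(2n)^{1/4}.
\]
The real and imaginary parts of $(\sqrt2W_{jk})_{j<k}$ form a standard Gaussian
vector $G$. The vector $\xi$ is a real-linear function of $G$, and
Cauchy--Schwarz in each row gives
\[
\|\xi\|^2\le\sum_j\frac{\sigma^2}{d_j}\sum_k|W_{jk}|^2\le s^2\|G\|^2 .
\]
Both $\|\im\xi\|$ and $\|\xi\|_4$ are seminorms of $\xi$ bounded by $\|\xi\|$,
so they are $s$-Lipschitz in $G$. By (F2) with $\tau=\sqrt{20\log n}$, except
with probability $2n^{-10}$,
\[
r\le s\big(\sqrt{n/2}+\tau\big)+2s^2\big((2n)^{1/4}+\tau\big)^2
\le s\sqrt{\frac n2}\left(1+C\sqrt{\frac{\log n}n}+Cs\right).
\]
By (\ref{eq:degree}), $s\le(1+C\eta)\sigma/\sqrt{np}=O(\eta)$, and the third
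claim follows. The exceptional events have total probability at most
$4n^{-10}\le n^{-9}$. \qed

\subsection{Proof of Lemma \ref{lem:test}}\label{sec:pf-test}

Write $\ell=\ell(\wh z,z)=2(n-\sqrt F)$, so that $F=(n-\ell/2)^2\ge n^2-n\ell$.
From the expansion
$F=n+\sum_{j\ne k}\overline{\wh z_j}\,\wh z_k\,e^{i(\theta_j-\theta_k)}$ we get
\[
-\sum_j\partial_j^2F=2(F-n)\ge2n(n-1-\ell).
\]
At a given $\theta$, choose $a\in\C_1$ with $\wh z^{\HH}z=a\sqrt F$. Then
$\|z-a\wh z\|^2=\ell$, and
\[
|\partial_jF|=2\sqrt F\,\big|\im\big(\overline{a\wh z_j}\,z_j\big)\big|
\le2n\big|\overline{a\wh z_j}\,z_j-1\big|=2n|z_j-a\wh z_j| .
\]
Squaring and summing over $j$ gives $\|\nabla F\|^2\le4n^2\ell$. \qed

\end{document}
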